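\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\prea}{\mathsf{EA^{Pr}}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\nexp}{\mathsf{NEXPTIME}}
\newcommand{\expspace}{\mathsf{EXPSPACE}}
\newcommand{\half}{\overline{\tfrac12}}
\newcommand{\one}{\overline{1}}
\newcommand{\zero}{\overline{0}}
\newcommand{\av}{\mathsf{av}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tp}[1]{\mathbf{#1}}

\title{Satisfiability in a Fuzzy Modal Logic of Probabilities,\\
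Actions, and Knowledge Is NEXPTIME-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozhemiachenko and Sedl\'ar state that satisfiability over finitely branching
frames in their fuzzy modal logic $\prea$ is $\pspace$-complete. We show by a
short reduction that this problem is $\nexp$-hard, even with one action, one
agent, propositional events, and no product connectives. Their statement is
therefore false unless $\pspace=\nexp$, and we do not prove it at full strength.
We prove the following instead, without tableaux. Over finitely branching frames,
satisfiability is $\pspace$-complete if the outer modal depth is bounded by a
constant, or if outer modalities are applied only to crisp formulas
$\triangle\chi$. It is $\nexp$-complete without the product connectives, and it
belongs to $\expspace$ for the full language.
\end{abstract}

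\section{Introduction}\label{sec:intro}

Classical modal satisfiability can be decided in polynomial space because a tree
model can be inspected one branch at a time. This works because a state shares
only a short list of bits with its successors. In a fuzzy modal logic it shares
real numbers. This paper examines what that difference costs in a logic of
probabilities, actions, and knowledge.

\paragraph{Fuzzy Probabilistic Logics}
In the approach of \citet{HGE95}, the probability of an event $\alpha$ serves as
the truth degree of an atom $\Prob(\alpha)$, and fuzzy connectives combine such
atoms. The logic $\prea$ of \citet{KS26} allows knowledge and action modalities
both inside and outside the atoms. Their main result, Theorem~2 of that paper, is
the following.
\begin{quote}
$(\ast)$\quad Satisfiability of $\prea$ formulas over finitely branching frames
is $\pspace$-complete.
\end{quote}
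Their argument builds a constraint tableau and tests the inequalities of each
state separately.

\paragraph{Contributions}
Our aim was a simpler proof of $(\ast)$. We do not achieve it, and we show that
no proof exists unless $\pspace=\nexp$: the problem in $(\ast)$ is $\nexp$-hard
(Theorem~\ref{thm:lower}). The reduction rests on one observation, namely that a
single layer of modalities can compose a definable relation on truth values with
itself. We also give a small unsatisfiable formula that the state-by-state test
accepts (Remark~\ref{rem:gap}).

We then recover what we can of $(\ast)$. One tree lemma and Carath\'eodory's
theorem show that, over finitely branching frames, satisfiability of a formula of
length $n$ and outer modal depth $d$ is decidable in space $n^{O(d+1)}$
(Theorem~\ref{thm:upper}). No proof calculus or canonical model is needed. The
table lists our results for finitely branching frames. Events may have arbitrary
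modal depth in every row.
\begin{center}
\begin{tabular}{ll}
\hline
Formulas & Satisfiability\\
\hline
outer depth at most $d$, for any fixed $d$ & $\pspace$-complete\\
outer modalities applied only to formulas $\triangle\chi$ & $\pspace$-complete\\
without $\bullet$ and $\to_\Pi$ & $\nexp$-complete\\
all & $\nexp$-hard, in $\expspace$\\
\hline
\end{tabular}
\end{center}

\paragraph{Plan of the Paper}
Section~\ref{sec:language} recalls the logic, and Section~\ref{sec:expr} shows
how it composes relations. The upper bounds are proved in Section~\ref{sec:upper}
and the $\nexp$ lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:related} gives the sources of our methods, and
Section~\ref{sec:conclusion} says what remains open.

\section{Language and Semantics}\label{sec:language}

The logic is that of \citet{KS26}. Fix disjoint, non-empty, countable sets of
actions $a$ and agents $A$, and a countably infinite set of propositional
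variables $p$. The index $i$ ranges over actions and agents. We write $\Box_a$
for the action modality $[a]$ and $\Box_A$ for the knowledge modality
$\mathsf K_A$.

\begin{definition}[Formulas]
\emph{Event formulas} $\alpha$ and \emph{probabilistic formulas} $\phi$ are given by
\begin{align*}
\alpha&::=p\mid{\sim}\alpha\mid\alpha\wedge\alpha\mid\Box_i\alpha,\\
\phi&::=\Prob_A(\alpha)\mid\half\mid\neg\phi\mid\phi\to\phi\mid
\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\Box_i\phi.
\end{align*}
The \emph{atoms} of the two layers are $p$ and $\Prob_A(\alpha)$, respectively.
Subformulas and modal depth are computed without looking inside atoms. For
probabilistic formulas we stress this by saying \emph{outer depth}. A formula is
\emph{product-free} if it contains neither $\bullet$ nor $\to_\Pi$.
\end{definition}

\begin{definition}[Models]
A \emph{frame} is a non-empty set $W$ with binary relations $R_i$, where $R_A$ is
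an equivalence relation for each agent $A$. It is \emph{finitely branching} if
every set $R_i(w)=\{w'\mid wR_iw'\}$ is finite. An \emph{event model} adds a
classical valuation, which determines the sets $\|\alpha\|\subseteq W$ by Kripke
semantics. A \emph{probabilistic model} further has, for each $w$ and $A$, a
finitely additive probability measure $\mu_{w,A}$. Its domain is an algebra of
subsets of $W$ that contains each $\|p\|$ and is closed under the operations
$X\mapsto\{u\mid R_i(u)\subseteq X\}$.
\end{definition}

\begin{definition}[Values]\label{def:values}
The value of $\Prob_A(\alpha)$ at $w$ is $\mu_{w,A}(\|\alpha\|)$, and the value
of $\half$ is $\frac12$. The connectives act on values by
\[
\neg x=1-x,\quad x\to y=\min(1,1-x+y),\quad x\bullet y=xy,\quad
x\to_\Pi y=\begin{cases}1&\text{if }x\le y,\\ y/x&\text{otherwise.}\end{cases}
\]
The value of $\Box_i\phi$ at $w$ is the infimum of the values of $\phi$ on
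$R_i(w)$, where $\inf\varnothing=1$. A formula is \emph{true} at a state if its
value there is $1$. It is \emph{satisfiable} if it is true at some state of some
model.
\end{definition}

\begin{convention}
We use the abbreviations
\begin{align*}
\one&:=\half\to\half,& \phi\oplus\chi&:=\neg\phi\to\chi,&
\phi\vee\chi&:=(\phi\to\chi)\to\chi,\\
\zero&:=\neg\one,& \phi\odot\chi&:=\neg(\phi\to\neg\chi),&
\phi\approx\chi&:=(\phi\to\chi)\odot(\chi\to\phi),
\end{align*}
as well as $\Diamond_i\phi:=\neg\Box_i\neg\phi$ and
$\triangle\phi:=\neg\phi\to_\Pi\zero$. Thus $\phi\odot\chi$ is true iff both
arguments are true, $\phi\vee\chi$ iff at least one is, and $\phi\approx\chi$ iff
their values agree. The modality $\Diamond_i$ computes a supremum. The value of
$\triangle\phi$ is $1$ if $\phi$ is true and $0$ otherwise. Long disjunctions are
bracketed to the left, so that each disjunct is written at most twice.
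\end{convention}

It is convenient to assign values to atoms directly.

\begin{definition}[$P$-models]
Let $X$ be a finite set of atoms and $P\subseteq[0,1]^X$. A \emph{$P$-model} is a
frame in which each state carries an assignment from $P$. Compound formulas are
evaluated as in Definition~\ref{def:values}.
\end{definition}

This covers event formulas as well: take $P=\{0,1\}^X$, and read $\sim$ as $\neg$
and $\wedge$ as minimum.

\section{Expressivity}\label{sec:expr}

In this section atoms take arbitrary values, that is, $P=[0,1]^X$. We fix one
action $a$ and write $\Box,\Diamond$ for $\Box_a,\Diamond_a$.

First, averages are expressible. The values $y\oplus z=\min(1,y+z)$ and
$y\odot z=\max(0,y+z-1)$ depend only on $y+z$, and they add up to $y+z$. Hence
\[
\av(x,y,z):=\bigl((x\oplus x)\approx(y\oplus z)\bigr)\odot
\bigl((x\odot x)\approx(y\odot z)\bigr)
\]
is true iff $x=(y+z)/2$. We apply $\approx$ and $\av$ to tuples componentwise and
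join the results by $\odot$. A bit vector in a formula stands for a tuple of the
constants $\zero$ and $\one$.

Second, relations can be composed.

\begin{definition}[Definable relations]
Let $\tp x,\tp y$ be $k$-tuples of atoms, all $2k$ of them distinct. A formula
$\phi$ \emph{defines} $S\subseteq[0,1]^k\times[0,1]^k$ in $(\tp x,\tp y)$ if
\begin{enumerate}
\item[(i)] wherever $\phi$ is true, in any model, the value of $(\tp x,\tp y)$
belongs to $S$; and
\item[(ii)] for each pair in $S$ there is a model on a finite $R_a$-tree at whose
root $\phi$ is true and $(\tp x,\tp y)$ has that pair as its value.
\end{enumerate}
\end{definition}

We write $S^N$ for the $N$-fold relational composition of $S$.

\begin{lemma}[Squaring]\label{lem:square}
Given a product-free formula $\phi$ defining $S$ and a number $\ell$ in unary,
one can compute in polynomial time a product-free formula defining $S^{2^\ell}$.
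The construction adds no modality other than $\Box$.
\end{lemma}

\begin{proof}
Let $\phi$ define $S$ in $(\tp x',\tp y')$. Take fresh $k$-tuples
$\tp x,\tp y,\tp z$ and a fresh atom $c$. Let $\phi^+$ be the $\odot$-conjunction of
\begin{gather}
u\approx\Box u,\quad u\approx\Diamond u
\qquad\text{for each atom $u$ of }\tp x,\tp y,\tp z,\label{eq:copy}\\
\Box\Bigl(\bigl(c\odot(\tp x'\approx\tp x)\odot(\tp y'\approx\tp z)\bigr)\vee
\bigl(\neg c\odot(\tp x'\approx\tp z)\odot(\tp y'\approx\tp y)\bigr)\Bigr),
\label{eq:split}\\
\Diamond c,\qquad\Diamond\neg c,\qquad\Box\phi.\label{eq:rec}
\end{gather}
We claim that $\phi^+$ defines $S^2$ in $(\tp x,\tp y)$.

For (i), let $\phi^+$ be true at $w$. By \eqref{eq:split}, $c$ has value $0$ or
$1$ at each successor of $w$. By \eqref{eq:rec}, both values therefore occur. By
\eqref{eq:copy}, the infimum and supremum of each $u$ over the successors equal
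its value at $w$. So $\tp x,\tp y,\tp z$ have the same values at every successor
as at $w$. Since $\phi$ is true at all successors, one with $c=1$ gives
$(\tp x,\tp z)\in S$, and one with $c=0$ gives $(\tp z,\tp y)\in S$.

For (ii), let $(r,s),(s,t)\in S$. Take a tree model of $\phi$ for each pair and
attach both below a new root. At the new root and its two children, give
$\tp x,\tp z,\tp y$ the values $r,s,t$. Put $c=1$ at the first child and $c=0$ at
the second, and choose all unspecified values arbitrarily. The new atoms do not
occur in $\phi$, so $\phi$ stays true at both children. Thus $\phi^+$ is true at
the root.

The formula $\phi^+$ consists of one copy of $\phi$ and $O(k)$ further
occurrences of atoms and operators. It remains to repeat the construction $\ell$
times.
\end{proof}

\section{Decidability over Finitely Branching Frames}\label{sec:upper}

We use the following classical results.
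\begin{itemize}
\item Nondeterministic space $s\ge\log n$ is contained in deterministic space
$O(s^2)$ \citep{Savitch70}.
\item Truth of existential sentences over the ordered field of reals is decidable
in polynomial space \citep{Canny88}. Feasibility of rational linear programs is
decidable in polynomial time \citep{Khachiyan79}.
\item Satisfiability in the classical modal logic $\mathbf K$ is $\pspace$-hard
\citep{Ladner77}.
\item Every point in the convex hull $\conv(T)$ of $T\subseteq\mathbb R^m$ is a
convex combination of at most $m+1$ points of $T$ (Carath\'eodory's theorem).
\end{itemize}
We start with a tree lemma that serves both layers of the language.

\begin{definition}[Tree frames]
A \emph{tree frame} is given by a finite rooted tree whose edges are labelled by
actions and agents, such that no node entered by an agent label $A$ has an
$A$-child. The relation $R_a$ consists of the $a$-edges, and $R_A$ is the
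equivalence relation generated by the $A$-edges.
\end{definition}

Each $R_A$-class thus consists of one node not entered by $A$ and its $A$-children.

\begin{lemma}\label{lem:tree}
Let $\theta$ be a formula of either layer, of length $n$ and depth $d$. Suppose
that $\theta$ is true at a state $w$ of a $P$-model that is finitely branching,
or in which all subformulas of $\theta$ are $\{0,1\}$-valued. Then $\theta$ is
true at the root of a $P$-model on a tree frame of height at most $d$ and
outdegree at most $n$, whose edge labels occur in $\theta$.
\end{lemma}

\begin{proof}
Under either hypothesis, each subformula attains its infimum on every non-empty
set $R_i(u)$. We build the tree together with a map $\pi$ into the given model,
sending the root to $w$. Consider a node $s$ of level less than $d$ and a
subformula $\Box_i\chi$ with $R_i(\pi(s))\ne\varnothing$. Unless $i$ is an agent
by which $s$ is entered, give $s$ an $i$-child, and map it to a state that
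minimises $\chi$ on $R_i(\pi(s))$. Each node receives the assignment of its
image. The map $\pi$ preserves every $R_i$; for agents, this holds because the
target relation is an equivalence.

We show by induction on a subformula $\psi$ that it has the same value at $s$ and
$\pi(s)$ whenever $\mathrm{level}(s)+\mathrm{depth}(\psi)\le d$. Only the case
$\psi=\Box_i\chi$ needs an argument. Every $s'\in R_i(s)$ has level at most
$\mathrm{level}(s)+1$, so $\chi$ has the same value at $s'$ as at
$\pi(s')\in R_i(\pi(s))$. If $R_i(\pi(s))$ is empty, so is $R_i(s)$, and we are
done. Otherwise it suffices to find $s'\in R_i(s)$ whose image minimises $\chi$
on $R_i(\pi(s))$. If $i$ is an agent by which $s$ is entered, the images of $s$
and its parent have the same $R_i$-class, and we take the child of that parent
created for $\Box_i\chi$. In all other cases we take the child of $s$ created for
$\Box_i\chi$.
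\end{proof}

On a tree frame, once the atoms have values, the values $x_{s,\psi}$ of the
subformulas $\psi$ at the nodes $s$ are the unique solution of
\begin{align}
x_{s,f(\chi_1,\dots,\chi_r)}&=f(x_{s,\chi_1},\dots,x_{s,\chi_r})
\qquad\text{for a connective or constant }f,\label{eq:conn}\\
x_{s,\Box_i\chi}&=
\begin{cases}
x_{\mathrm{parent}(s),\Box_i\chi}&\text{if $i$ is an agent by which $s$ is entered,}\\
\min\{x_{s',\chi}\mid s'\in R_i(s)\}&\text{otherwise, with }\min\varnothing=1.
\end{cases}\label{eq:box}
\end{align}
Each equation involves only one node and its children. For events this gives the
familiar depth-first algorithm.

\begin{lemma}\label{lem:events}
Every satisfiable event formula has a finite model, and satisfiability of event
formulas is in $\pspace$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tree} gives the first claim. For the second, search for its tree
nondeterministically. Guess the bits $x_{s,\psi}$ of the root, giving the input
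formula the value $1$. At each node, guess its children with their edge labels
and bits, check the equations that involve only this node and its children, and
process the children in turn. The recursion has at most $d+1$ levels, each using
polynomial space. Now apply Savitch's theorem.
\end{proof}

Next we remove the measures. Let $\alpha_1,\dots,\alpha_m$ be the event formulas
and $G$ the set of agents that appear as $\alpha$ and $A$ in the atoms
$\Prob_A(\alpha)$ of $\phi$. The \emph{pattern} of a state in an event model is
the vector of truth values of $\alpha_1,\dots,\alpha_m$ there. Let
$T\subseteq\{0,1\}^m$ be the set of patterns that occur in some event model. By
Lemma~\ref{lem:events}, membership in $T$ is decidable in polynomial space. Let
$P_\phi$ consist of the assignments that place
$(\Prob_A(\alpha_1),\dots,\Prob_A(\alpha_m))$ in $\conv(T)$ for each $A\in G$.

\begin{lemma}\label{lem:measures}
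A probabilistic formula $\phi$ is satisfiable iff it is true at some state of a
$P_\phi$-model. This remains so if both sides are restricted to finitely
branching frames, or both to finite frames.
\end{lemma}

\begin{proof}
In a probabilistic model, the sets $W_t$ of states with pattern $t\in T$ are
measurable and disjoint, and they cover $W$. Hence
$(\mu_{w,A}(\|\alpha_j\|))_{j\le m}=\sum_{t\in T}\mu_{w,A}(W_t)\,t\in\conv(T)$.

Conversely, take a $P_\phi$-model on $W$. For each $t\in T$, choose a finite
event model with a state $s_t$ of pattern $t$. Form the disjoint union of these
models and the given frame, making all propositional variables false on $W$ and
all sets measurable. For $w\in W$ and $A\in G$, write the assigned vector as a
convex combination $\sum_t\lambda_t t$, and let $\mu_{w,A}$ give mass $\lambda_t$
to $s_t$. Let all other measures be point masses. The patterns of the $s_t$ are
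unchanged, so the atoms have their assigned values on $W$. No relation leads out
of $W$, so $\phi$ keeps its values there. Only finitely many states were added.
\end{proof}

\begin{theorem}\label{thm:upper}
Over finitely branching frames, satisfiability of probabilistic formulas is
\begin{enumerate}
\item decidable in space $n^{O(d+1)}$ for formulas of length $n\ge2$ and outer
depth $d$, and hence in $\expspace$;
\item $\pspace$-complete for formulas of outer depth at most $d$, for each fixed
$d\ge0$;
\item in $\nexp$ for product-free formulas.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tree} and~\ref{lem:measures}, we must decide whether $\phi$ is
true at the root of a $P_\phi$-model on a tree frame as in Lemma~\ref{lem:tree}.
Guess the tree, which has at most $(n+1)^d$ nodes. For each node $s$ and each
$A\in G$, guess $t_0,\dots,t_m\in\{0,1\}^m$ and verify that they belong to $T$.
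With fresh real unknowns $\lambda_0,\dots,\lambda_m$, write down
\begin{equation}\label{eq:prob}
\lambda_r\ge0,\qquad\sum_{r=0}^m\lambda_r=1,\qquad
\bigl(x_{s,\Prob_A(\alpha_j)}\bigr)_{j\le m}=\sum_{r=0}^m\lambda_r t_r .
\end{equation}
Add all equations \eqref{eq:conn} and \eqref{eq:box}, and the equation
$x_{\mathrm{root},\phi}=1$. By Carath\'eodory's theorem, the required model
exists iff this system is solvable for some guess.

Solvability is expressed by an existential sentence over the reals of length
$n^{O(d+1)}$. Indeed, minima are described by case distinctions, and
$z=(x\to_\Pi y)$ means that either $x\le y$ and $z=1$, or $x>y$ and $zx=y$. The
theorems of Canny and Savitch now give item~1 and the upper bound in item~2.

For the lower bound in item~2, an event formula $\alpha$ is satisfiable iff
$\Prob_A(\alpha)$ is satisfiable over finitely branching frames: use a point mass
in a finite model of $\alpha$. This formula has outer depth $0$, and Ladner's
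theorem applies.

For item~3, guess in addition which argument attains each minimum. The system
becomes a linear program of exponential size. It can be solved in exponential
time, and so can the exponentially many tests for membership in $T$.
\end{proof}

Polynomial space also suffices at unbounded depth when only bits pass between
states. Call a probabilistic formula \emph{guarded} if each of its subformulas
$\Box_i\psi$ has the form $\Box_i\triangle\chi$.

\begin{theorem}\label{thm:guarded}
Satisfiability of guarded formulas over finitely branching frames is
$\pspace$-complete.
\end{theorem}

\begin{proof}
Hardness holds because formulas of outer depth $0$ are guarded. For a guarded
formula, all unknowns occurring in \eqref{eq:box} take values in $\{0,1\}$. Run
the search of Lemma~\ref{lem:events} on these bits, checking \eqref{eq:box}. Once
the bits are fixed, the constraints \eqref{eq:conn} and \eqref{eq:prob} of
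different nodes share no unknowns. So at each node we can guess its instances of
\eqref{eq:prob} and test its constraints separately, adding
$x_{\mathrm{root},\phi}=1$ at the root. Each test takes polynomial space by
Canny's theorem.
\end{proof}

\section{Hardness of the Product-Free Fragment}\label{sec:lower}

We now store the tape of a Turing machine in truth values and apply
Lemma~\ref{lem:square} twice. The first application leads from one tape cell to
one computation step, and the second from one step to a whole computation.

\begin{theorem}\label{thm:lower}
Satisfiability of probabilistic formulas is $\nexp$-hard over finite frames, over
finitely branching frames, and over arbitrary frames. This holds already for
product-free formulas whose only modality is $\Box_a$ and whose atoms have the
form $\Prob_A(p)$, for one action $a$ and one agent $A$.
\end{theorem}

\begin{proof}
For atoms $\Prob_A(p_1),\dots,\Prob_A(p_m)$ with distinct $p_j$, we have
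$T=\{0,1\}^m$ and $\conv(T)=[0,1]^m$. By Lemma~\ref{lem:measures}, we may thus
let the atoms take arbitrary values, as in Section~\ref{sec:expr}.

Fix $L\in\nexp$. From an input $e$ we can compute in polynomial time a
nondeterministic one-tape machine $M$ and a number $\ell$ in unary with the
following property, where $N=2^\ell$ and $0$ is the blank symbol. We have
$e\in L$ iff $M$ has a run of exactly $N$ steps, within cells $1,\dots,N$,
\[
\text{from}\quad(q_0,0)\,0^{N-1}\quad\text{to}\quad(q_f,0)\,0^{N-1}.
\]
Here a configuration is a word of length $N$ in which the scanned symbol is
paired with the state. The machine writes $e$ and simulates an acceptor for $L$.
On acceptance it erases the tape, returns to the first cell, and idles in $q_f$.

\emph{Tiles.} We describe the steps of $M$ by the usual tiles $(l,r,b,t)$, listing
the left, right, bottom, and top colour. For all tape symbols $g$ and states $q$,
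take a copying tile and two receiving tiles:
\[
(0,0,g,g),\qquad(\overrightarrow q,0,g,(q,g)),\qquad(0,\overleftarrow q,g,(q,g)).
\]
For an instruction that changes $(q,g)$ to $(q',g')$ and moves right, moves left,
or stays, take the respective instruction tile
\[
(0,\overrightarrow{q'},(q,g),g'),\qquad(\overleftarrow{q'},0,(q,g),g'),\qquad
(0,0,(q,g),(q',g')).
\]
A \emph{row} is a sequence of $N$ tiles whose adjacent sides match and whose two
outer sides have colour~$0$.

If the bottom word of a row is a configuration, the row has exactly one
instruction tile, at the head. A side coloured $\overrightarrow q$ must have an
instruction tile on its left, and a side coloured $\overleftarrow q$ must have
one on its right. So if the head moves, its destination holds the matching
receiving tile, and in every case all remaining tiles copy. Consequently, the top
words of the rows over a configuration are exactly its successors within $N$ cells.

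\emph{One step.} Identify the colours with distinct vectors in $\{0,1\}^k$, where
$k$ is polynomial in $|e|$ and the blank $0$ is the zero vector. Put
\[
\code(b_1\dots b_N)=\sum_{j=1}^N2^{-j}b_j\in[0,1]^k .
\]
This map is injective on words of length $N$. The modality-free formula
\[
\bigvee_{\text{tiles }(l,r,b,t)}
\Bigl((\tp h\approx l)\odot(\tp h'\approx r)\odot
\av(\tp u,b,\tp u')\odot\av(\tp v,t,\tp v')\Bigr)
\]
defines a relation $C$ between the values of $(\tp h,\tp u,\tp v)$ and
$(\tp h',\tp u',\tp v')$.

Consider a $C$-chain $(h_j,u_j,v_j)_{j=0}^N$ with $h_0=h_N=u_N=v_N=0$. The tiles
$(l_j,r_j,b_j,t_j)$ that witness its steps form a row, and
\[
u_{j-1}=\tfrac12(b_j+u_j),\qquad v_{j-1}=\tfrac12(t_j+v_j).
\]
Hence $u_0=\code(b_1\dots b_N)$ and $v_0=\code(t_1\dots t_N)$. Conversely, these
recurrences stay in $[0,1]^k$ and turn every row into such a chain. Therefore
\[
D:=\{(u,v)\mid (0,u,v)\mathrel{C^N}(0,0,0)\}
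\]
consists exactly of the pairs formed by the bottom and top code of a row.
Lemma~\ref{lem:square} gives a formula defining $C^N$. Conjoining $\tp w\approx0$
for each of the four tuples $\tp w$ that must vanish, we obtain a formula
defining $D$.

\emph{The computation.} A second application of Lemma~\ref{lem:square} gives a
formula $\rho$ defining $D^N$ in some $(\tp x,\tp y)$. Let
\[
\phi_e:=\rho\odot\av\bigl(\tp x,(q_0,0),0\bigr)\odot\av\bigl(\tp y,(q_f,0),0\bigr).
\]
The last two conjuncts say that $\tp x$ and $\tp y$ are the codes of the initial
and the final configuration. Since $\code$ is injective, the $D$-chains starting
at the initial code are exactly the coded runs of $M$ within $N$ cells. Thus
$\phi_e$ has a finite model if $e\in L$, and no model at all if $e\notin L$. The
formula $\phi_e$ is computed from $e$ in polynomial time.
\end{proof}

\begin{corollary}\label{cor:collapse}
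Satisfiability of product-free formulas over finitely branching frames is
$\nexp$-complete. Statement $(\ast)$ implies $\pspace=\nexp$, and its restriction
to product-free formulas is equivalent to this equality.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with item~3 of Theorem~\ref{thm:upper}.
\end{proof}

The same collapse follows from Theorem~3 of \citet{KS26}, which states
$\pspace$-completeness for product-free formulas over arbitrary frames.

\begin{remark}[The gap in the argument for $(\ast)$]\label{rem:gap}
The procedure of \citet{KS26} checks that the inequalities of a tableau state are
solvable, deletes them, and moves on. However, the inequalities of different
states can share unknowns. Consider
\[
\Box_a\half\to\neg\Box_a\one .
\]
Its antecedent has value at least $\frac12$ and its consequent has value $0$, so
it is unsatisfiable. Starting from the requirement that it be true at $w$, their
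rules introduce an unknown $y$ and the constraints $w:\Box_a\half\le y$ and
$w:\Box_a\one\le1-y$. These create two successors. One requires $\frac12\le y$,
and the other requires $1\le1-y$. Each system is solvable, even together with the
system at $w$, so the procedure accepts. Only their union is unsolvable.

Storing the shared values during the search would not restore the space bound.
In the models used for Theorem~\ref{thm:lower}, these values hold entire tapes of
exponential length.
\end{remark}

\section{Related Work}\label{sec:related}

The closest work is \citet{KS26}. It extends \citet{KS25}, where a $\pspace$
bound over finitely branching frames is stated for the fragment with
propositional events and action modalities. The formulas of
Theorem~\ref{thm:lower} belong to that fragment, so the same objection applies
there. The disjoint union in Lemma~\ref{lem:measures} is the idea behind the
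sample-independent models of these papers. The reduction
$\alpha\mapsto\Prob_A(\alpha)$ is also taken from \citet{KS26}. We have not
examined their polynomial-time fragments.

Our upper bounds assemble known techniques. Trees of witnesses and their
depth-first search go back to \citet{Ladner77} and \citet{HM92}, and
\citet{Hajek05} uses such trees in fuzzy description logic. Measures of small
support, combined with real arithmetic, are used by \citet{FHM90} and
\citet{HT01}, and \citet{FH94} treat probability together with knowledge. For
{\L}ukasiewicz description and modal logics, nondeterministic exponential time is
a known upper bound \citep{KPS13,DMS18}. \citet{GSW25} list it as the best known
bound for {\L}ukasiewicz $\mathcal{ALC}$. The proof of Theorem~\ref{thm:lower}
applies unchanged to local satisfiability in modal {\L}ukasiewicz logic over
crisp frames, for which we know of no earlier $\nexp$ lower bound.

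The ingredients of the lower bound have precedents too. Squaring a relation with
one copy of its definition is the device of \citet{SM73}, based on the recursion
of \citet{Savitch70}. \citet{FR74} use it for the theory of real addition.
Lemma~\ref{lem:square} replaces its universal quantifier by a box. The tiles are
standard \citep{vEB97}. Words are encoded as numbers in the $\nexp$ lower bounds
of \citet{Lutz04} for concrete domains, and as truth degrees in undecidability
proofs for fuzzy description logics with global axioms \citep{BP11,CS13}.
\citet{Salzer26} finds a similar contrast for message-passing neural networks:
degree-bounded satisfiability is in $\pspace$ with finitely many node labels, but
$\nexp$-hard when rational labels can store a tape.

\section{Conclusion and Future Work}\label{sec:conclusion}

Over finitely branching frames, $\prea$ is decidable, and it is
$\pspace$-complete for bounded outer depth and for guarded formulas. The
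unrestricted claim $(\ast)$ fails unless $\pspace=\nexp$. This refutation is
conditional, since the two classes have not been separated.

We have not determined the exact complexity of the full language over these
frames. It is $\nexp$-hard, and our algorithm reduces it to polynomial systems of
exponential size. These systems are arranged along a tree, with few unknowns at
each node. The next question is whether this structure lowers the cost of
solving them.

\begin{thebibliography}{99}\small

\bibitem[Baader and Pe\~naloza(2011)]{BP11}
F.~Baader and R.~Pe\~naloza. Are fuzzy description logics with general concept
inclusion axioms decidable? In \emph{Proc.\ FUZZ-IEEE}, 2011.

\bibitem[Canny(1988)]{Canny88}
J.~Canny. Some algebraic and geometric computations in PSPACE. In
\emph{Proc.\ STOC}, 1988.

\bibitem[Cerami and Straccia(2013)]{CS13}
M.~Cerami and U.~Straccia. On the (un)decidability of fuzzy description logics
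under {\L}ukasiewicz t-norm. \emph{Information Sciences} 227, 2013.

\bibitem[Diaconescu et~al.(2018)]{DMS18}
D.~Diaconescu, G.~Metcalfe, and L.~Schn\"uriger. A real-valued modal logic.
\emph{Logical Methods in Computer Science} 14(1), 2018.

\bibitem[Fagin and Halpern(1994)]{FH94}
R.~Fagin and J.~Y. Halpern. Reasoning about knowledge and probability.
\emph{Journal of the ACM} 41(2), 1994.

\bibitem[Fagin et~al.(1990)]{FHM90}
R.~Fagin, J.~Y. Halpern, and N.~Megiddo. A logic for reasoning about
probabilities. \emph{Information and Computation} 87, 1990.

\bibitem[Fischer and Rabin(1974)]{FR74}
M.~J. Fischer and M.~O. Rabin. Super-exponential complexity of Presburger
arithmetic. In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, 1974.

\bibitem[Gebhart et~al.(2025)]{GSW25}
S.~Gebhart, L.~Schr\"oder, and P.~Wild. Non-expansive fuzzy $\mathcal{ALC}$. In
\emph{Proc.\ IJCAI}, 2025. arXiv:2505.09416.

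\bibitem[H\'ajek(2005)]{Hajek05}
P.~H\'ajek. Making fuzzy description logic more general. \emph{Fuzzy Sets and
Systems} 154(1), 2005.

\bibitem[H\'ajek et~al.(1995)]{HGE95}
P.~H\'ajek, L.~Godo, and F.~Esteva. Fuzzy logic and probability. In
\emph{Proc.\ UAI}, 1995.

\bibitem[H\'ajek and Tulipani(2001)]{HT01}
P.~H\'ajek and S.~Tulipani. Complexity of fuzzy probability logics.
\emph{Fundamenta Informaticae} 45(3), 2001.

\bibitem[Halpern and Moses(1992)]{HM92}
J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal
logics of knowledge and belief. \emph{Artificial Intelligence} 54, 1992.

\bibitem[Khachiyan(1979)]{Khachiyan79}
L.~G. Khachiyan. A polynomial algorithm in linear programming. \emph{Soviet
Mathematics Doklady} 20, 1979.

\bibitem[Kozhemiachenko and Sedl\'ar(2025)]{KS25}
D.~Kozhemiachenko and I.~Sedl\'ar. Complexity of {\L}ukasiewicz modal
probabilistic logics. arXiv:2511.22389, 2025.

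\bibitem[Kozhemiachenko and Sedl\'ar(2026)]{KS26}
D.~Kozhemiachenko and I.~Sedl\'ar. Reasoning about probabilities, actions, and
knowledge in fuzzy modal logic. arXiv:2604.22459, 2026.

\bibitem[Ku{\l}acka et~al.(2013)]{KPS13}
A.~Ku{\l}acka, D.~Pattinson, and L.~Schr\"oder. Syntactic labelled tableaux for
{\L}ukasiewicz fuzzy $\mathcal{ALC}$. In \emph{Proc.\ IJCAI}, 962--969, 2013.

\bibitem[Ladner(1977)]{Ladner77}
R.~E. Ladner. The computational complexity of provability in systems of modal
propositional logic. \emph{SIAM Journal on Computing} 6(3), 1977.

\bibitem[Lutz(2004)]{Lutz04}
C.~Lutz. NExpTime-complete description logics with concrete domains. \emph{ACM
Transactions on Computational Logic} 5(4):669--705, 2004.

\bibitem[S\"alzer(2026)]{Salzer26}
M.~S\"alzer. Degree-bounded satisfiability of local MPNNs with sum aggregation is
NEXPTIME-hard. arXiv:2611.32595, 2026.

\bibitem[Savitch(1970)]{Savitch70}
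W.~J. Savitch. Relationships between nondeterministic and deterministic tape
complexities. \emph{Journal of Computer and System Sciences} 4(2), 1970.

\bibitem[Stockmeyer and Meyer(1973)]{SM73}
L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In
\emph{Proc.\ STOC}, 1973.

\bibitem[van Emde Boas(1997)]{vEB97}
P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and
Recursion Theory}. Marcel Dekker, 1997.

\end{thebibliography}
\end{document}
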